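# Can Consistency of C- and A-Stationary Estimators for Stochastic MPCC Problems Be Proved without Uniform Convergence?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of two consistency theorems of Sur for stochastic mathematical programs with complementarity constraints (SMPCC). The setting is sample average approximation (SAA) with independent, identically distributed samples and continuously differentiable integrands having, locally, integrable bounds and Lipschitz constants. The theorems state that, almost surely, a cluster point of C-type (A-type) Fritz John points of the SAA problems is C-stationary (A-stationary) if it has no non-zero abnormal multiplier of that type. We write the Fritz John conditions, complementarity included, as one vector inequality that is linear in the distribution. Both theorems then follow from the ordinary strong law of large numbers, without uniform convergence or a case analysis of active index sets.

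**Key Words:** Stochastic mathematical programs with complementarity constraints, C-stationarity, A-stationarity, Fritz John conditions, Sample average approximation, Consistency.

## 1 Introduction

Our subject is the one-stage SMPCC problem

$$\begin{aligned} &\min_{x\in\mathbb R^n}\quad E[f(x,\xi)]\\ &\text{subject to}\quad 0\le E[G(x,\xi)]\perp E[H(x,\xi)]\ge 0. \end{aligned}\tag{1.1}$$

Here $\xi$ is a random vector with distribution $\pi$ on $\Xi\subset\mathbb R^m$. The maps $f:\mathbb R^n\times\Xi\to\mathbb R$ and $G,H:\mathbb R^n\times\Xi\to\mathbb R^l$ are measurable in $\xi$, and continuously differentiable in $x$ for almost every value of $\xi$. We set them to zero on the exceptional null set, which affects neither (1.1) nor, almost surely, its sample approximations. Inequalities and suprema of vectors are taken componentwise.

The model goes back to Birbil, Gürkan and Listes [2]. C-stationarity is due to Scheel and Scholtes [8], and A-stationarity to Flegel and Kanzow [3]. Xu and Ye [12] obtained convergence of M- and C-stationary SAA points, for programs with equilibrium constraints, through graphical convergence of coderivatives. Liu, Xu and Lin [6] studied the stability of M-stationary points of one-stage SMPCC problems. Sur treated M- and strong stationarity in [9]. In [10, Theorems 3.1 and 3.2] he proved the results on C- and A-stationarity that we reprove here.

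The proof in [10] has two substantial parts. The first shows, by a uniform law of large numbers and with details taken from [9], that the sampled constraint values and gradients converge along the estimators. The second recovers the signs of the limiting multipliers by following each index through the active sets of the SAA problems. This takes four cases, with subcases, for each stationarity concept.

The second part can be shortened by an idea of Guo, Lin and Ye [4], who removed the index sets from deterministic stationarity systems for numerical purposes. That alone leaves the first part in place, since complementarity is still a nonlinear relation between two expectations. We go one step further and use the identity

$$\min\{a,b\}=\min_{0\le t\le1}\big(ta+(1-t)b\big)$$

to make complementarity linear in the expectations as well. The whole Fritz John system becomes

$$E[\Phi(x,y,\xi)]\ge0\quad\text{for some }y\in Y,$$

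where $Y$ is a compact set depending neither on $x$ nor on $\pi$. A one-sided bound is enough to carry such an inequality to the limit, so we never need to show that the sampled values or gradients converge.

That bound comes from Wald's device [11] of replacing an integrand by its supremum over a small ball. One-sided laws of large numbers of this kind were developed by Artstein and Wets [1], and Milz [7] applied them to Clarke stationary points of programs without complementarity constraints. Stationarity has also been studied as an inclusion under an expectation, by Liu, Römisch and Xu [5]. From [10] we keep the standard normalization of the multipliers and the final use of the constraint qualification. Our contribution is the reformulation above and the short proof it permits. No result of the cited papers is used. From probability theory we need only the monotone convergence theorem and Kolmogorov's strong law: averages of independent copies of an integrable random variable converge almost surely to its mean.

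Section **2** contains the definitions and the reformulation. Section **3** proves the consistency theorems, and Section **4** concludes.

## 2 Stationarity Concepts and Constraint Qualifications

We consider only points $x$ at which $G$, $H$ and the gradients of $f,G_i,H_i$ are integrable. For a feasible point $x$ of (1.1), put $a=E[G(x,\xi)]$, $b=E[H(x,\xi)]$ and

$$\alpha=\{i:a_i=0<b_i\},\qquad \beta=\{i:a_i=0=b_i\},\qquad \gamma=\{i:a_i>0=b_i\}.$$

The two stationarity concepts correspond to the sets

$$K_C=\{(r,s)\in\mathbb R^2: rs\ge0\},\qquad K_A=\{(r,s)\in\mathbb R^2: r\ge0\text{ or }s\ge0\}.$$

All we use about them is that each is a *closed cone containing both coordinate axes*. Let $T$ stand for $C$ or $A$. The next two definitions are those of [10], with $u,v$ in place of $\lambda^G,\lambda^H$.

**Definition 2.1.** A feasible point $x$ is a *T-type Fritz John point* if there is a non-zero vector $(\lambda_0,u,v)\in[0,\infty)\times\mathbb R^l\times\mathbb R^l$ such that

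i) $\lambda_0E[\nabla_xf(x,\xi)]=\sum_{i=1}^l\big(u_iE[\nabla_xG_i(x,\xi)]+v_iE[\nabla_xH_i(x,\xi)]\big)$;

ii) $u_i=0$ for $i\in\gamma$, $\ v_i=0$ for $i\in\alpha$, and $(u_i,v_i)\in K_T$ for $i\in\beta$.

It is *T-stationary* if one can take $\lambda_0=1$.

**Definition 2.2.** The *T-type no non-zero abnormal multiplier constraint qualification* (T-type SMPCC-NNAMCQ) holds at a feasible point if i) and ii) with $\lambda_0=0$ force $u=v=0$.

Now introduce the compact set

$$Y_T=\Big\{y=(\lambda_0,u,v,t)\in\mathbb R^{3l+1}:\ \lambda_0\ge0,\ \|(\lambda_0,u,v)\|=1,\ t\in[0,1]^l,\ (u_i,v_i)\in K_T\text{ for all }i\Big\}.$$

For $x\in\mathbb R^n$ and $y\in\mathbb R^{3l+1}$, with all functions evaluated at $(x,\xi)$, define

$$D=\lambda_0\nabla_xf-\sum_{i=1}^l\big(u_i\nabla_xG_i+v_i\nabla_xH_i\big),\qquad S=\sum_{i=1}^l\big((t_i+|u_i|)G_i+(1-t_i+|v_i|)H_i\big),$$

$$\Phi(x,y,\xi)=(G,\ H,\ D,\ -D,\ -S).$$

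The map $\Phi$ is continuous in $(x,y)$. It is measurable in $\xi$, because partial derivatives are limits of difference quotients.

**Lemma 2.1.** For any distribution $\pi$, a point $x$ is a T-type Fritz John point of (1.1) if and only if $E[\Phi(x,y,\xi)]\ge0$ for some $y\in Y_T$.

**Proof.** Both statements include $a=E[G(x,\xi)]\ge0$ and $b=E[H(x,\xi)]\ge0$, so assume this. Conditions i) and ii) are invariant under positive scaling, so we may require $\|(\lambda_0,u,v)\|=1$ in Definition 2.1. The inequalities $E[D]\ge0$ and $E[-D]\ge0$ together are i). Next,

$$\min_{t\in[0,1]^l}E[S]=\sum_{i=1}^l\big(\min\{a_i,b_i\}+|u_i|a_i+|v_i|b_i\big),$$

and all $3l$ terms on the right are non-negative. Hence some $t$ gives $E[-S]\ge0$ exactly when all these terms vanish. This says that $x$ is feasible, $u_i=0$ on $\gamma$, and $v_i=0$ on $\alpha$. When it holds, $(u_i,v_i)$ lies on a coordinate axis for each $i\notin\beta$. Requiring $(u_i,v_i)\in K_T$ for $i\in\beta$ is then the same as requiring it for all $i$. ∎

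Strong stationarity is defined by using the quadrant $[0,\infty)^2$ in place of $K_T$. The quadrant does not contain the axes, and a toy problem shows why this matters.

**Example 2.1.** Let $\xi$ be a bounded real random variable with mean $\mu$, and take

$$f=\tfrac12\big(x_1^2+(x_2-1)^2+(x_3-\xi)^2\big),\qquad G=x_1+x_3^2,\qquad H=x_2.$$

At the feasible point $(0,0,\mu)$, condition i) with $\lambda_0=1$ reads $(0,-1,0)=u(1,0,2\mu)+v(0,1,0)$. Its only solution is $(u,v)=(0,-1)$. For $\mu\neq0$ the index lies in $\gamma$, and the point is strongly stationary. For $\mu=0$ the index lies in $\beta$, and the point is C- and A-stationary but not strongly stationary. Strong stationarity can thus be lost in the limit $\mu\to0$, in line with the inconsistency found in [9].

## 3 Consistency of the SAA Estimators

Let $\xi^1,\xi^2,\dots$ be independent with distribution $\pi$. The $N$-th SAA problem is

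$$\begin{aligned} &\min_{x\in\mathbb R^n}\quad \frac1N\sum_{k=1}^Nf(x,\xi^k)\\ &\text{subject to}\quad 0\le \frac1N\sum_{k=1}^NG(x,\xi^k)\perp \frac1N\sum_{k=1}^NH(x,\xi^k)\ge 0. \end{aligned}\tag{3.1}$$

This is (1.1) for the empirical distribution of the sample, so Lemma 2.1 applies to it with the same $\Phi$ and $Y_T$.

**Assumption 3.1** (at a point $x^*$). There are an open neighbourhood $U$ of $x^*$ and an integrable random variable $M$ such that, for each $h\in\{f,G_1,\dots,G_l,H_1,\dots,H_l\}$ and all $x,x'\in U$,

$$|h(x,\xi)|\le M\quad\text{and}\quad|h(x,\xi)-h(x',\xi)|\le M\|x-x'\|\qquad\text{almost surely.}$$

Assumption 3.1 of [10] implies this one: let $M$ be the sum of the bounds and Lipschitz constants given there. One null set serves for all rational $x,x'\in U$, and hence by continuity for all $x,x'\in U$. Outside it, $|h|\le M$ and $\|\nabla_xh\|\le M$ throughout $U$. Therefore each bounded set $B\subset U\times\mathbb R^{3l+1}$ has a constant $c_B$ such that

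$$\sup_{(x,y)\in B}\|\Phi(x,y,\xi)\|\le c_BM\qquad\text{almost surely.}\tag{3.2}$$

**Theorem 3.1.** The following holds with probability one. Let $\{x^N\}$ be any sequence of C-type Fritz John points of the problems (3.1), and let $x^*$ be a cluster point at which Assumption 3.1 holds. Then $x^*$ is a C-type Fritz John point of (1.1). If C-type SMPCC-NNAMCQ holds at $x^*$, then $x^*$ is C-stationary.

**Proof.** Write $z=(x,y)$. Let $B$ range over the countably many open balls in $\mathbb R^{n+3l+1}$ with rational centre and radius, and put

$$\Phi_B(\xi)=\sup_{z\in B}\Phi(z,\xi).$$

This function is measurable, since the supremum may be taken over rational $z$. By the strong law, with probability one, the sample averages of every integrable $\Phi_B$ converge to $E[\Phi_B(\xi)]$. Fix a sample with this property.

Lemma 2.1 provides $y^N\in Y_C$ such that $z^N=(x^N,y^N)$ satisfies $\frac1N\sum_{k=1}^N\Phi(z^N,\xi^k)\ge0$. Since $Y_C$ is compact, a subsequence of $\{z^N\}$ converges to a point $z^*=(x^*,y^*)$ with $y^*\in Y_C$.

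Take any ball with $z^*\in B\subset U\times\mathbb R^{3l+1}$. By (3.2), $\Phi_B$ is integrable. For large $N$ in the subsequence we have $z^N\in B$, and so

$$0\ \le\ \frac1N\sum_{k=1}^N\Phi(z^N,\xi^k)\ \le\ \frac1N\sum_{k=1}^N\Phi_B(\xi^k)\ \longrightarrow\ E[\Phi_B(\xi)].\tag{3.3}$$

Let $B$ shrink to $z^*$ through a nested sequence of such balls. By continuity, $\Phi_B$ decreases pointwise to $\Phi(z^*,\cdot)$. Monotone convergence gives $E[\Phi(z^*,\xi)]\ge0$, where $z^*$ is held fixed and the expectation is with respect to $\pi$. By Lemma 2.1, $x^*$ is a C-type Fritz John point, and in particular it is feasible.

Under C-type SMPCC-NNAMCQ, its non-zero multiplier must have $\lambda_0>0$. Dividing by $\lambda_0$ gives C-stationarity. ∎

**Theorem 3.2.** The following holds with probability one. Let $\{x^N\}$ be any sequence of A-type Fritz John points of the problems (3.1), and let $x^*$ be a cluster point at which Assumption 3.1 holds. Then $x^*$ is an A-type Fritz John point of (1.1). If A-type SMPCC-NNAMCQ holds at $x^*$, then $x^*$ is A-stationary.

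**Proof.** Replace C by A in the preceding proof. ∎

**Remark 1.** The exceptional null set was chosen before $\{x^N\}$, $x^*$ and $U$. The cluster point may therefore depend on the sample, and neither the estimators nor their multipliers need be measurable. Thus Theorems 3.1 and 3.2 contain the corresponding theorems of [10], whether the point $x^*$ there is read as deterministic or as random.

## 4 Conclusion

Once complementarity is written with the weights $t_i$, the Fritz John conditions of an SMPCC problem become an expectation inequality with an auxiliary variable in a fixed compact set. Under Assumption 3.1 and the appropriate SMPCC-NNAMCQ, consistency of the C- and A-stationary estimators then reduces to the single line (3.3).

The same proof applies to any closed cone containing both axes, under Assumption 3.1 and the constraint qualification defined by that cone. The union of the axes with the non-negative quadrant gives M-stationarity. Strong stationarity is not covered, because its cone omits the negative half-axes.
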